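# Which Compressors Can EF21 Use without Smoothness?

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth problems, EF21 converges with every contractive compressor. Islamov, As and Fatkhullin (2025) showed that it can diverge on a non-smooth convex problem with Top-1. We determine which property of the compressor is responsible. Consider any contractive compressor, possibly randomized or discontinuous, that commutes with scalar multiplication and does more than rescale its input. We prove that projected EF21 converges on all Lipschitz convex problems **if and only if the expected output of the compressor is a linear function of its input**. If it is linear, the rate is $O(1/\sqrt T)$. Otherwise, a single problem makes the method diverge for all non-increasing, non-summable stepsizes. For $\nu$-Hölder gradients, EF21 attains the rate $T^{-(1+\nu)/2}$ with Rand-$K$, while its exact worst-case order with Top-$K$ is $T^{-\nu}$. Finally, a small momentum parameter restores the rate $O(1/\sqrt{\delta T})$ on unconstrained problems for every contractive compressor.

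## 1 Introduction

We consider $n$ workers that jointly solve

$$\min_{x\in\mathcal X} f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and each $f_i:\mathbb R^d\to\mathbb R$ is convex. Messages to the server pass through a *contractive compressor* $\mathcal C$: for some $\delta\in(0,1]$,

$$\mathbb E\|\mathcal C(r)-r\|^2\le(1-\delta)\|r\|^2\qquad\text{for all }r\in\mathbb R^d. \tag{2}$$

**Error feedback.** EF21 (Richtárik et al., 2021), in its projected form (Fatkhullin et al., 2021), is the iteration

$$x^{t+1}=\Pi_{\mathcal X}(x^t-\gamma_tv^t),\qquad v^t=\frac1n\sum_{i=1}^nv_i^t,\qquad v_i^{t+1}=v_i^t+\mathcal C(h_i^{t+1}-v_i^t), \tag{3}$$

where $h_i^{t+1}\in\partial f_i(x^{t+1})$. Its standard smooth theory uses the compressor only through $\delta$.

**Non-smooth failure.** Islamov et al. (2025, Example 2) make (3) diverge on $\|x\|_1$ with Top-1. For this reason they build their method, Safe-EF, on the older EF14 scheme (Seide et al., 2014). They point out that the two schemes are equivalent for additive compressors, and that Top-1 is not additive. Their example uses a tie inside Top-1 and an initial estimator that is not a subgradient. Neither feature is needed, as we show in Appendix B.

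**Example 1.** Let $\mathcal C$ be Top-$K$, the scaled sign operator, or rank-$K$ truncation, in a dimension where it is not the identity. Take $n=1$ and $\mathcal X=\mathbb R^d$. There are $\mu>0$ and a maximum $f$ of three affine functions such that EF21, started with a subgradient $v^0\in\partial f(x^0)$, satisfies

$$f(x^t)-\min f\ge1+\mu\gamma t\qquad\text{for every constant stepsize }\gamma>0\text{ and all }t.$$

Counterexamples of this kind treat one family of compressors at a time. We ask for the boundary itself.

> **Question 1:** For which compressors does EF21 solve every non-smooth convex problem?

**A more accurate compressor can be worse.** The answer cannot be expressed in terms of compression error. The next example follows from Theorems 1 and 2.

**Example 2.** Let $d\ge2$, and let $\mathcal Q(r)=\|r\|_1\operatorname{sign}(r_j)e_j$, where $j$ is drawn with probability $|r_j|/\|r\|_1$. With $\mathcal C=\mathcal Q/d$, EF21 converges at the rate $O(\sqrt{d/T})$. Now replace $1/d$ by $\|r\|_2^2/\|r\|_1^2$, the factor that minimizes the mean squared error for each input. With this compressor, EF21 can diverge.

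Since these distinctions do not affect convergence for Lipschitz gradients, a second question follows.

> **Question 2:** How much smoothness is needed before the choice of compressor stops affecting the exponent of convergence?

## 2 Contributions

- We prove that every homogeneous, non-radial compressor with a nonlinear mean makes EF21 diverge (Theorem 1). No continuity is assumed. For deterministic compressors, the method also fails on unconstrained problems that are differentiable at every iterate.
- We prove the converse: a linear mean gives the rate $O(1/\sqrt T)$ (Theorem 2). For Rand-$K$ and scaled unbiased compressors, unmodified EF21 attains the $O(1/\sqrt{\delta T})$ rate of EF14, on any closed convex domain.
- For $\nu$-Hölder gradients, we find the exact exponent of EF21 with Top-$K$. It is worse than that of Rand-$K$ for every $\nu<1$ (Theorem 4).
- We show that momentum removes the obstruction on unconstrained problems, for all contractive compressors (Theorem 5).

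## 3 Assumptions and Communication Protocol

Let $x^*$ be a solution of (1), and let $x^0\in\mathcal X$. We write

$$f^*=f(x^*),\qquad \bar x^T=\frac1T\sum_{t=1}^Tx^t,\qquad \Gamma_T=\sum_{t<T}\gamma_t,\qquad q=\sqrt{1-\delta}.$$

We often use $1/(1-q)\le2/\delta$.

**Assumption 1.** The subgradients of every $f_i$ have norm at most $M$. Moreover, $\|v_i^0\|\le M$ and $\|x^0-x^*\|\le R$.

**Protocol.** A worker may use any subgradient, and its choice may depend on the past. Once the subgradients of an iteration are chosen, the compressors draw fresh randomness. These draws may be correlated across workers. The compressor is jointly measurable in its input and its randomness.

**Compression operators.** The *mean* of $\mathcal C$ is $m(r):=\mathbb E\,\mathcal C(r)$. By (2), $\|m(r)-r\|\le q\|r\|$. Hence, if $m(r)=Ar$ for a matrix $A$, then $A$ is invertible and

$$\kappa:=\|A^{-1}\|\le2/\delta.$$

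**Definition 1.** A compressor is *homogeneous* if $\mathcal C(sr)$ and $s\,\mathcal C(r)$ have the same law for all $s\in\mathbb R$ and $r\in\mathbb R^d$. It is *non-radial* if the set

$$\mathcal N:=\{r:\ \mathbb P(\mathcal C(r)\notin\mathbb Rr)>0\}$$

has positive Lebesgue measure.

Top-$K$, Rand-$K$, scaled sign, low-rank truncation and both compressors of Example 2 have these two properties, unless they reduce to the identity. More generally, suppose that all outputs lie in a null set that is closed under scalar multiplication, such as the set of sparse vectors. Then (2) forces $\mathcal C$ to be non-radial.

## 4 Main Results

### 4.1 Lower Bound

**Theorem 1.** Let $\mathcal C$ be contractive, homogeneous and non-radial, and suppose that $m$ is not linear. There are $M,\varepsilon>0$, depending only on $\mathcal C$, for which the following instances exist. They satisfy Assumption 1 with $R=1$.

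**(a)** There are a problem (1) with $n=1$, an initialization $v^0\in\partial f(x^0)$, a subgradient rule and an almost surely finite random variable $Z$ such that

$$f(x^T)-f^*\ge\varepsilon+\frac{\varepsilon^2}{2}\Gamma_T-\gamma_0Z$$

for all $T$ and all non-increasing positive stepsizes. The objective is affine on $\mathcal X$.

**(b)** Suppose that $\mathcal C$ is deterministic. For every $T$ and all positive $\gamma_0,\dots,\gamma_{T-1}$, there are $n$, an initialization and a problem with $\mathcal X=\mathbb R^d$ such that

$$f(x)-f^*\ge\varepsilon/2\qquad\text{for all }x\in\operatorname{conv}\{x^0,\dots,x^T\}.$$

The functions $f_i$ have a common minimizer, and each is differentiable at $x^0,\dots,x^T$.

Part (a) gives one instance that defeats all the usual stepsize schedules. Part (b) shows that, for deterministic compressors, neither projection nor the choice of subgradients is the cause.

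### 4.2 Convergence Upper Bound

**Theorem 2.** Let Assumption 1 hold, and let $\mathcal C$ be contractive with $m(r)=Ar$. Set $V=M$ if $A=\delta I$, and $V=4M/\delta$ otherwise. For $T\ge\kappa$ and $\gamma=R/(V\sqrt{2\kappa T})$,

$$\mathbb Ef(\bar x^T)-f^*\le3RV\sqrt{\kappa/T}.$$

In particular, the bound is $3MR/\sqrt{\delta T}$ when $A=\delta I$.

To combine the two theorems, define

$$\mathcal E_T(\mathcal C):=\inf_{\gamma>0}\ \sup\ \mathbb E[f(\bar x^T)-f^*].$$

The supremum is over all $n$, problems, initializations and subgradient rules that satisfy Assumption 1 with $M=R=1$.

**Corollary 3 (Classification).** Let $\mathcal C$ be contractive, homogeneous and non-radial. If $m$ is linear, then $\mathcal E_T(\mathcal C)=O(T^{-1/2})$. Otherwise, $\liminf_T\mathcal E_T(\mathcal C)>0$.

*Proof.* The first claim is Theorem 2. For the second, averaging Theorem 1(a) gives $f(\bar x^T)-f^*\ge\varepsilon+\gamma(\varepsilon^2T/4-Z)$. The expected error is therefore at least $\varepsilon\,\mathbb P(Z\le\varepsilon^2T/4)$ for every $\gamma$. Homogeneity lets us rescale the instance to $M=1$. ∎

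**Standard compressors.** Rand-$K$ has $A=\delta I$. So does $\mathcal Q/(1+\omega)$, with $\delta=1/(1+\omega)$, for any unbiased $\mathcal Q$ of relative variance at most $\omega$. Such quantizers need not be additive for any realization of their randomness. Among deterministic homogeneous non-radial compressors, only invertible linear maps succeed.

**Radial compressors.** Non-radiality cannot be dropped from Theorem 1. Suppose that $\mathcal C(r)=\Lambda r$, where $\Lambda\in[0,1]$ may be random and may depend on $r$. Then EF21 has the rate $3MR/\sqrt{\delta T}$ whether or not $m$ is linear (Appendix C).

**Key steps of the proof.** For the upper bound, the increments of $v^t$ telescope. A linear mean transfers this cancellation to the errors $h_i^{t+1}-v_i^t$.

For the lower bound, we feed the estimator bounded vectors from a hyperplane and keep its time average away from that hyperplane. A nonlinear mean provides residuals whose expected compressions sum to zero although the residuals themselves do not. With these we make the estimator return to the hyperplane more slowly from one side than from the other. Non-radiality lets us push it off again whenever it gets close. The difficulty is to keep the inputs bounded without any continuity of $\mathcal C$. We do so by working near a Lebesgue point and resetting the estimator at a cost smaller than the accumulated bias.

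## 5 Extension to Hölder Smoothness and Momentum

**Assumption 2.** For some $\nu\in(0,1]$, we have $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|^\nu$ for all $i$ and all $x,y\in\mathbb R^d$. The diameter of $\mathcal X$ is at most $D$, and $v_i^0=\nabla f_i(x^0)$.

**Theorem 4.** Consider EF21 with a contractive compressor and a constant stepsize, under Assumption 2.

**(a)** If $m$ is linear, a suitable stepsize gives

$$\mathbb Ef(\bar x^T)-f^*\le\frac{200\,LD^{1+\nu}}{\delta^2\,T^{(1+\nu)/2}}.$$

**(b)** For any $\mathcal C$ and any $T\ge\delta^{-2}$, a suitable stepsize gives

$$\mathbb Ef(x^T)-f^*\le\frac{426\,LD^{1+\nu}}{\delta\,T^{\nu}}.$$

**(c)** Let $\mathcal C$ be deterministic and homogeneous, with $\mathcal C(\mathcal C(a))=\mathcal C(a)\notin\mathbb Ra$ for some $a$. There is $c_{\mathcal C}>0$ such that, for every $T$ and $\gamma$, some problem with $n=1$ satisfies

$$f(x)-f^*\ge\frac{c_{\mathcal C}\,LD^{1+\nu}}{T^\nu}\qquad\text{for all }x\in\operatorname{conv}\{x^0,\dots,x^T\}.$$

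Part (c) covers the three compressors of Example 1. The exponent in (a) is that of the uncompressed gradient method (Nesterov, 2015). For instance, when $\nu=1/3$, reaching accuracy $\epsilon$ takes $O(\epsilon^{-3/2})$ iterations with Rand-$K$ and $\Theta(\epsilon^{-3})$ with Top-$K$ in the worst case.

**Momentum.** EF21M (Fatkhullin et al., 2023) replaces $h_i^t$ in (3) by $p_i^t=(1-\beta)p_i^{t-1}+\beta h_i^t$.

**Theorem 5.** Let Assumption 1 hold with $\mathcal X=\mathbb R^d$ and $p_i^0=v_i^0=0$. For every contractive compressor, EF21M with $\beta=\sqrt{\delta/T}$ and $\gamma=\beta R/M$ satisfies

$$\mathbb Ef(\bar x^T)-f^*\le\frac{66\,MR}{\sqrt{\delta T}}.$$

## 6 Limitations and Future Work

Theorem 1 requires homogeneity, and its constants depend on the compressor. We do not classify radial compressors whose factor leaves $[0,1]$, or those that change direction only on a null set.

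For a general randomized compressor, our counterexample uses a constraint set and a history-dependent subgradient rule. Theorem 1(b) removes both for deterministic compressors, with a number of workers that depends on the horizon and the stepsizes. Appendix B removes both, with one worker, for a class of randomized compressors. We leave open whether this is always possible.

We make no claim that the dependence on $\delta$ in our upper bounds is optimal.

## A Additional Related Work

The closest result is Example 2 of Islamov et al. (2025). The other failures of EF21 that we know of also concern particular compressors. Fatkhullin et al. (2023) use Top-1 with stochastic gradients. Smirnova and Kravatskiy (2026) apply sign compression to Muon updates on a non-convex objective, and obtain a two-cycle whose average has the wrong sign. We are not aware of an earlier necessary and sufficient condition.

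On the positive side, Richtárik et al. (2021) prove that EF21 and EF14 coincide for deterministic, positively homogeneous, additive compressors. For one worker and smooth strongly convex objectives, Berg Thomsen et al. (2025) find the same optimal guarantee for both methods. Condat et al. (2022) separate the bias of a compressor from its variance in the smooth setting.

Non-smooth guarantees are known for other mechanisms. These include EF14 (Karimireddy et al., 2019; Islamov et al., 2025) and its combinations with momentum (Parshakova et al., 2026) and follow-the-regularized-leader (Yang et al., 2026). The last of these also handles domain constraints. Sokolov and Richtárik (2024) treat downlink compression, and Zhang et al. (2026) prove asymptotic results for decentralized methods.

Our proofs borrow the following ideas.

- The unbiased estimator in Lemma C.1 is a matrix version of the one in DIANA (Mishchenko et al., 2019). We use it only in the analysis.
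- Confining iterates to a line, as in Theorem 4(c), follows the sign counterexamples of Karimireddy et al. (2019).
- Theorem 4(b) combines the Lyapunov argument of Islamov et al. (2025, Appendix C) with the inexact quadratic bound of Nesterov (2015).
- Theorem 5 uses the auxiliary sequence of heavy-ball analyses (Ghadimi et al., 2015).

Throughout the proofs, $F_t=\mathbb Ef(x^t)-f^*$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Dropping a worker index denotes the average over workers.

## B Failure of EF21 on Three Affine Pieces

**Proposition B.1.** Let $\mathcal C$ be contractive, and let $\mathcal C'$ be an independent copy. Suppose that a unit vector $a$ and a number $\kappa_0>0$ satisfy $m(a)\notin\mathbb Ra$ and, almost surely,

$$\langle a,\mathcal C(a)\rangle\ge\kappa_0,\qquad \mathcal C'(-\mathcal C(a))=-\mathcal C(a).$$

There are $\mu>0$, a maximum $f$ of three affine functions and $v^0\in\partial f(0)$ with the following property. Run EF21 from $x^0=0$ with $n=1$ and $\mathcal X=\mathbb R^d$. Use the gradient of any active piece, and any deterministic stepsizes with $0<\gamma_{t-1}\le2\gamma_t$. With probability at least $1-16\sup_t\gamma_t/\mu$,

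$$f(x^T)-f^*\ge\tfrac12(1+\mu\Gamma_T)\qquad\text{for all }T.$$

If $\mathcal C$ is deterministic, this holds surely and without the factor $\frac12$.

A generic $a$ satisfies the hypotheses for each compressor in Example 1.

*Proof.* Put $u=m(a)/\|m(a)\|$, $c=\langle a,u\rangle\in(0,1)$, $b=a+u$ and $\varepsilon=\min\{\kappa_0/7,c/2\}$. Define

$$f_0(x)=\max\{0,\langle a,x\rangle\}-\varepsilon\langle b,x\rangle,\qquad f=\max\{f_0,-1\},\qquad v^0=-\varepsilon b.$$

Since $b\notin\mathbb Ra$, we have $f^*=-1$.

First run the method on $f_0$. Write $h^t=I_ta-\varepsilon b$ with $I_t\in\{0,1\}$ and $I_0=0$. We claim that $v^t=I_t\mathcal C_t(a)-\varepsilon b$, where $\mathcal C_t$ is the draw at time $t$, and that $I_t=1$ implies $I_{t+1}=0$.

We use induction. If $I_{t-1}=0$, the formula for $v^t$ follows from (3) and $\mathcal C(0)=0$. If also $I_t=1$, then $\langle a,x^{t-1}\rangle\le0$ gives

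$$\langle a,x^{t+1}\rangle\le(\gamma_{t-1}+\gamma_t)\varepsilon(1+c)-\gamma_t\kappa_0\le\gamma_t(6\varepsilon-\kappa_0)<0.$$

Thus $I_{t+1}=0$ and $v^{t+1}=v^t+\mathcal C_{t+1}(-\mathcal C_t(a))=-\varepsilon b$, which proves the claim.

Let $g=\varepsilon(a/c-u)=\frac{\varepsilon(1+c)}{c}a-\varepsilon b$. Since $\varepsilon(1+c)/c\le1$, we have $f_0(x)\ge\langle g,x\rangle$ and $\|g\|\le1$. Moreover,

$$\langle g,m(a)\rangle=0,\qquad \mu:=\langle g,\varepsilon b\rangle=\varepsilon^2(1-c^2)/c>0.$$

Therefore $\langle g,x^T\rangle=\mu\Gamma_T-\mathcal M_T$, where $\mathcal M_T=\sum_{t<T}\gamma_tI_t\langle g,\mathcal C_t(a)\rangle$ is a martingale. It vanishes if $\mathcal C$ is deterministic.

The Hájek–Rényi inequality for martingales (Chow, 1960) states that, for non-decreasing $\lambda_T>0$,

$$\mathbb P(\exists T:|\mathcal M_T|\ge\lambda_T)\le\sum_{T\ge1}\mathbb E(\mathcal M_T-\mathcal M_{T-1})^2/\lambda_T^2.$$

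For $\lambda_T=(1+\mu\Gamma_T)/2$, the right side is at most $16\sum_t\gamma_t^2/(1+\mu\Gamma_{t+1})^2\le16\sup_t\gamma_t/\mu$. Outside this event, $f_0(x^T)+1\ge\lambda_T>0$ for all $T$. The constant piece is then never active, so the runs on $f$ and $f_0$ coincide. ∎

## C Convergence Upper Bound in the Non-smooth Setting

Let $s_t=\|x^{t+1}-x^t\|$. The projection step gives $s_t\le\gamma\|v^t\|$ and, for all $z\in\mathcal X$,

$$\langle v^t,x^{t+1}-z\rangle\le\frac{\|x^t-z\|^2-\|x^{t+1}-z\|^2-s_t^2}{2\gamma}. \tag{4}$$

**Lemma C.1.** Let $m(r)=Ar$. Fix $g\in\mathbb R^d$ and put $W_t=\mathbb E\|v^t-g\|^2$. Then

$$\sum_{t=1}^TF_t\le\frac{\|x^0-x^*\|^2}{\gamma}+\frac{\gamma\kappa^2}{2}(W_0+W_T)+\sum_{t<T}\mathbb E\Big[\kappa\|v^t-g\|s_t-\frac{s_t^2}{2\gamma}\Big].$$

*Proof.* Put $b^t=A^{-1}(v^t-g)$. Condition on everything before the compressions at time $t$. Then $x^t$ is fixed, and $v^{t-1}+b^t-b^{t-1}$ has mean $h^t\in\partial f(x^t)$. Hence

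$$F_t\le\mathbb E\langle v^{t-1},x^t-x^*\rangle+\mathbb E\langle b^t-b^{t-1},x^t-x^*\rangle.$$

Sum the first terms using (4). The second terms sum to the expectation of

$$\langle b^T,x^T-x^*\rangle-\langle b^0,x^0-x^*\rangle+\sum_{t<T}\langle b^t,x^t-x^{t+1}\rangle.$$

For $t\in\{0,T\}$, use $|\langle b^t,x^t-x^*\rangle|\le\frac\gamma2\|b^t\|^2+\frac1{2\gamma}\|x^t-x^*\|^2$. The terms in $\|x^T-x^*\|^2$ cancel, and $\|b^t\|\le\kappa\|v^t-g\|$ finishes the proof. ∎

**Proof of Theorem 2.** By (2), $\|v_i^t\|_{L^2}\le M+q(M+\|v_i^{t-1}\|_{L^2})$, so $\|v_i^t\|_{L^2}\le4M/\delta$. If $A=\delta I$, expanding (2) gives $\mathbb E\|\mathcal C(r)\|^2\le\delta\|r\|^2$, and therefore

$$\mathbb E\|v+\mathcal C(h-v)\|^2\le(1-\delta)\|v\|^2+\delta\|h\|^2.$$

In both cases $\|v^t\|_{L^2}\le V$. Lemma C.1 with $g=0$ yields

$$\sum_{t=1}^TF_t\le\frac{R^2}{\gamma}+\gamma\kappa V^2(\kappa+T)\le\frac{R^2}{\gamma}+2\gamma\kappa V^2T.$$

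Substitute $\gamma$ and apply Jensen's inequality. ∎

**Radial compressors.** Let $\mathcal C(r)=\Lambda r$ with $\Lambda\in[0,1]$, taking $\Lambda=1$ when $r=0$. Let $v_i^0\in\partial f_i(x^0)$. Then $v_i^t$ is the slope of an affine minorant $l_i^t$ of $f_i$. Here $l_i^0$ is the tangent at $x^0$, and

$$l_i^t=(1-\Lambda_t)l_i^{t-1}+\Lambda_t\big(f_i(x^t)+\langle h_i^t,\cdot-x^t\rangle\big).$$

In particular, $\|v_i^t\|\le M$. The gaps $e_t=f_i(x^t)-l_i^{t-1}(x^t)\ge0$ satisfy $e_1\le2\gamma M^2$ and $e_{t+1}\le(1-\Lambda_t)e_t+2\gamma M^2$. The conditional mean of $1-\Lambda_t$ is at most $q$, so $\mathbb Ee_t\le4\gamma M^2/\delta$. Consequently,

$$F_t\le\mathbb E\langle v^{t-1},x^t-x^*\rangle+4\gamma M^2/\delta.$$

Summing (4) with $\gamma=(R/M)\sqrt{\delta/(8T)}$ gives the rate $3MR/\sqrt{\delta T}$.

## D Lower Bound for Compressors with a Nonlinear Mean

### D.1 Keeping the estimator away from a hyperplane

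**Lemma D.1.** Under the hypotheses of Theorem 1, there are a unit vector $\ell$ and numbers $B,\varepsilon>0$ and $\sigma_0\in(0,1]$ with the following property. For each $\sigma\in[0,\sigma_0]$, one can choose inputs $a_t\in\ell^\perp$ with $\|a_t\|\le B$, using the past and auxiliary coin flips, so that

$$w_0=0,\qquad w_{t+1}=w_t+\mathcal C(a_{t+1}-w_t)+\sigma\ell$$

satisfies

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\langle\ell,w_t\rangle\ge2\varepsilon\qquad\text{almost surely}.$$

The parameter $\sigma$ is needed only for Theorem 1(b).

*Proof.* **Step 1: choice of $\ell$.** Consider the span of $\{(m(r),r):r\in\mathbb R^d\}$. If it contained no vector $(0,p)$ with $p\ne0$, its dimension would be at most $d$. Since it projects onto the second factor, $m$ would then be linear. Homogeneity lets us absorb the coefficients of a linear combination, so there are nonzero $p_1,\dots,p_k$ with

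$$\sum_jm(p_j)=0,\qquad p:=\sum_jp_j\ne0. \tag{5}$$

For $e\in\mathbb R^d$, let $\psi_e(r)=\mathbb E|\langle e,\mathcal C(r)\rangle|$. These functions and $m$ are measurable and locally bounded, and $|\psi_e(r)-\psi_{e'}(r)|\le2\|e-e'\|\|r\|$. By considering rational $e$, we see that almost every point is a Lebesgue point of $m$ and of all the $\psi_e$.

Choose such a point $b\in\mathcal N$ outside the lines spanned by $p,p_1,\dots,p_k$. By homogeneity we may take $\|b\|=1$. Each of the conditions $\langle e,p\rangle=0$, $\langle e,p_j\rangle=0$ and $\psi_e(b)=0$ defines a proper subspace of $b^\perp$. Choose a unit vector $\ell\in b^\perp$ outside their union, and put $\mu=\psi_\ell(b)/16>0$.

Write $y_t=\langle\ell,w_t\rangle$. Choosing $a_{t+1}\in\ell^\perp$ is the same as choosing a residual $r=a_{t+1}-w_t$ with $\langle\ell,r\rangle=-y_t$. We define one rule for $|y_t|>\rho$ and another for $|y_t|\le\rho$, with $\rho$ fixed below.

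**Step 2: an asymmetric return.** Put $s_0=\ell$ and $c_0=0$. For $j\ge1$, put

$$s_j=\frac{p_j}{\langle\ell,p_j\rangle},\qquad c_j=\frac{\langle\ell,p_j\rangle}{\langle\ell,p\rangle}.$$

Then $\langle\ell,s_j\rangle=1$, and (5) gives $\sum_jc_j=1$ and $\sum_jc_jm(s_j)=0$.

Let $\chi_j=\mathbb E(1-\langle\ell,\mathcal C(s_j)\rangle)^2$. Since $\chi_0\le1-\delta$, there is a strictly positive probability vector $\pi$ with $\sum_j\pi_j\chi_j<1-\delta/2$. Fix $\alpha>0$ so small that

$$\pi^\pm=(1\mp\alpha)\pi\pm\alpha c$$

are probability vectors satisfying the same inequality. Put $u=\sum_j\pi_jm(s_j)$. Jensen's inequality gives $\langle\ell,u\rangle>0$.

When $|y_t|>\rho$, draw $j$ from $\pi^{\operatorname{sign}y_t}$ and use $r=-y_ts_j$. Writing $\mathbb E_t$ for expectation given the history through $w_t$, we obtain

$$\mathbb E_t\,\mathcal C(r)=-(y_t-\alpha|y_t|)u,\qquad \mathbb E_t(y_{t+1}-\sigma)^2\le(1-\delta/2)y_t^2.$$

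**Step 3: leaving the hyperplane.** Let $\eta\in(0,1]$. We claim that, for sufficiently small $\rho>0$, there is a measurable map $z\mapsto b(z)$ on $[-\rho,\rho]$ with

$$\langle\ell,b(z)\rangle=z,\quad\|b(z)\|\le2,\quad\|m(b(z))-m(b)\|\le5\eta,\quad\psi_\ell(b(z))\ge2\mu. \tag{6}$$

The set $\mathcal G=\{r:\|m(r)-m(b)\|\le\eta,\ \psi_\ell(r)\ge8\mu\}$ has density one at $b$. For $\zeta=\pm(1+\eta)^{-j}$, the slab $1\le\langle\ell,r\rangle/\zeta\le1+\eta$ occupies a fixed positive fraction of the ball of radius $3|\zeta|$ about $b$. For all large $j$, this part of the ball therefore contains a point $r_\zeta\in\mathcal G$ of norm at most $2$.

When $z/\zeta\in((1+\eta)^{-1},1]$, set $b(z)=\theta r_\zeta$ with $\theta=z/\langle\ell,r_\zeta\rangle$. Then $\max\{1/4,1-2\eta\}\le\theta\le1$. Homogeneity and $\|m(b)\|\le2$ give (6). Setting $b(0)=b$ completes the claim.

Decrease $\rho$ so that $\rho\le\mu/2$ and $(1+\alpha)\rho\|u\|\le\eta$. When $|y_t|\le\rho$, use $r=b(-y_t)$ or $r=-b(y_t)$, each with probability $1/2$. In this case $\|\mathbb E_t\,\mathcal C(r)\|\le5\eta$. Also, $y_{t+1}-\sigma=\langle\ell,\mathcal C(r)-r\rangle$ has conditional second moment at most $4$.

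For $\sigma\le\mu/2$, the two rules together satisfy

$$\big\|\mathbb E_t\,\mathcal C(r)+(y_t-\alpha|y_t|)u\big\|\le6\eta\,\mathbf 1\{|y_t|\le\rho\}, \tag{7}$$

$$\mathbb E_t|y_{t+1}|\ge\mu\,\mathbf 1\{|y_t|\le\rho\}, \tag{8}$$

$$\mathbb E_t(y_{t+1}-\sigma)^2\le(1-\delta/2)y_t^2+4. \tag{9}$$

**Step 4: one block with bounded inputs.** Start from any $w_0$ with $\|w_0\|\le1$. Let $N\ge1$ be an integer, and set

$$\sigma_0=\min\{1/N,\ \mu/2,\ (1-q)/2\}.$$

The constants $K_1,K_2$ below do not depend on $\eta,\rho,N,\sigma$ or $w_0$.

Suppose first that the two rules are applied for $N$ steps. By (9), $\|y_{t+1}\|_{L^2}\le\sqrt{1-\delta/2}\,\|y_t\|_{L^2}+3$. Since $\|r\|\le2+|y_t|\max_j\|s_j\|$, there is $K_1$ with

$$\|y_t\|_{L^2}\le K_1,\qquad\|w_{t+1}-w_t\|_{L^2}\le K_1.$$

We stop applying the rules at

$$\tau=\min\big\{N,\ \inf\{t:\|w_t\|>B_0\}\big\},\qquad B_0=2(1+K_1N).$$

Markov's inequality gives $\mathbb P(\tau=N)\ge1/2$. Also, $\mathbb E|y_\tau|\le(\sum_{t=1}^N\mathbb Ey_t^2)^{1/2}\le K_1\sqrt N$. Define

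$$Y=\mathbb E\sum_{t<\tau}|y_t|,\qquad J=\mathbb E\sum_{t<\tau}\mathbf 1\{|y_t|\le\rho\},\qquad\Sigma=\sum_{t<\tau}(y_t-\alpha|y_t|).$$

By (8) and $\mathbb E\tau\ge N/2$,

$$\mu J\le Y+K_1\sqrt N,\qquad N/2\le J+Y/\rho. \tag{10}$$

Decompose the increments of $w_t$ into conditional means and martingale differences. The stopped martingale has $L^2$ norm at most $K_1\sqrt N$. By (7) and $\sigma N\le1$,

$$\mathbb E\|w_\tau+\Sigma u\|\le2+6\eta J+K_1\sqrt N.$$

Taking the component along $\ell$ gives $\langle\ell,u\rangle|\Sigma|\le\|w_\tau+\Sigma u\|+|y_\tau|$. With (10), it follows that

$$\mathbb E|\Sigma|+\mathbb E\|w_\tau\|\le K_2(\eta Y+\sqrt N). \tag{11}$$

From time $\tau$, use the input $a=0$ until the first time $\tau'\ge\tau$ with $\|w_{\tau'}\|\le1$. This ends the block. During this reset $\|w_t\|>1$, so

$$(\mathbb E_t\|w_{t+1}\|^2)^{1/2}\le q\|w_t\|+\sigma\le\tfrac{1+q}{2}\|w_t\|.$$

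Let $Q=\sum_{\tau\le t<\tau'}\|w_t\|$. Then $\tau'-\tau\le Q$, and Minkowski's inequality gives

$$(\mathbb E_\tau Q^2)^{1/2}\le\frac4\delta\|w_\tau\|. \tag{12}$$

Combining (11) and (12),

$$\mathbb E\sum_{t<\tau'}y_t\ge\alpha Y-\mathbb E|\Sigma|-\mathbb EQ\ge\alpha Y-\frac{4K_2}{\delta}(\eta Y+\sqrt N).$$

We now fix the parameters in order. First take $\eta=\min\{1,\alpha\delta/(8K_2)\}$, and then take $\rho$ from Step 3. By (10),

$$Y\ge\frac{N/2-K_1\sqrt N/\mu}{1/\mu+1/\rho}.$$

We can therefore fix $N$ so large that

$$\mathbb E\sum_{t<\tau'}y_t\ge1\qquad\text{whenever }\|w_0\|\le1\text{ and }\sigma\le\sigma_0. \tag{13}$$

Every input in the block has norm at most $B:=2+B_0(1+\max_j\|s_j\|)$.

**Step 5: repetition.** Each block ends in the unit ball, so blocks can be concatenated. We have $\tau'\le N+Q$ and $\sum_{t<\tau'}|y_t|\le NB_0+Q$. By (12), both quantities have second moments at most some $K_3^2$, uniformly in $w_0$ and $\sigma$.

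Apply the strong law for martingale differences with bounded variances, together with (13). Almost surely, the first $j$ blocks contribute at least $j-o(j)$ to $\sum_ty_t$, and their total length is at most $K_3j+o(j)$. By Borel–Cantelli, the length and the absolute contribution of block $j$ are both $o(j)$. The lemma follows with $2\varepsilon=1/K_3$. ∎

### D.2 Proof of Theorem 1(a)

Use Lemma D.1 with $\sigma=0$, and let $P$ be the orthogonal projection onto $\ell^\perp$. Set

$$f(x)=-\varepsilon\langle\ell,x\rangle+B\|Px\|,\qquad\mathcal X=\{\xi\ell:\xi\le1\},\qquad x^0=0,\qquad v^0=-\varepsilon\ell.$$

Then $x^*=\ell$. The vector $h^t=a_t-\varepsilon\ell$ is a subgradient of $f$ at every point of $\mathcal X$. With this choice, $v^t=w_t-\varepsilon\ell$ for any stepsizes.

Writing $x^t=\xi_t\ell$, we have $\xi_{t+1}\le\xi_t-\gamma_t(y_t-\varepsilon)$. Thus

$$f(x^T)-f^*=\varepsilon(1-\xi_T)\ge\varepsilon+\frac{\varepsilon^2}{2}\Gamma_T+\varepsilon\sum_{t<T}\gamma_t\big(y_t-\tfrac32\varepsilon\big).$$

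By the lemma, $Z:=-\varepsilon\inf_{T\ge0}\sum_{t<T}(y_t-\frac32\varepsilon)$ is almost surely finite. For non-increasing stepsizes, Abel summation bounds the last term in the display below by $-\gamma_0Z$. ∎

### D.3 Proof of Theorem 1(b)

The workers will follow time shifts of a single sequence, so that their average moves almost along a line.

Apply Lemma D.1 with $\sigma=\min\{\sigma_0,\varepsilon/(2T)\}$, and fix coin flips for which its conclusion holds. Since $\mathcal C$ is deterministic, (2) gives $\|w_t\|\le(2B+1)/(1-q)$. Along a subsequence of $n$, the averages $\frac1n\sum_{i=1}^nw_i$ therefore converge to some $\bar w$ with $\langle\ell,\bar w\rangle\ge2\varepsilon$.

Put $g=\bar w-\varepsilon\ell$. For $1\le i\le n$ and $0\le t\le T$, define

$$h_i^t=a_{i+t}-g-\sigma t\,\ell,\qquad v_i^t=w_{i+t}-g-\sigma(t+1)\ell.$$

These vectors satisfy the estimator update in (3). Their norms are bounded by a constant that depends only on $\mathcal C$.

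Define $x^0=0$ and $x^{t+1}=x^t-\gamma_tv^t$. Shifting the averaging window by at most $T$ changes the average of the $w_i$ by $O(T/n)$. Along the subsequence, we thus have

$$x^t\longrightarrow-\xi_t\ell,\qquad\xi_t:=\sum_{s<t}\gamma_s\big(\varepsilon-\sigma(s+1)\big),$$

where $0=\xi_0<\dots<\xi_T$.

Choose a differentiable, strictly convex function $\phi$ on $[0,\xi_T]$ with $\phi(0)=0$ and $\phi'(\xi_t)=\langle\ell,g\rangle+\sigma t\ge\varepsilon$. Set

$$f_i(x)=\max\Big\{-\varepsilon,\ \max_{0\le t\le T}\big[\phi(\xi_t)+\langle h_i^t,x+\xi_t\ell\rangle\big]\Big\}.$$

At $x=-\xi\ell$, piece $t$ equals $\phi(\xi_t)+\phi'(\xi_t)(\xi-\xi_t)$. By strict convexity, it is the only active piece at $-\xi_t\ell$, with a margin independent of $i$ and $n$. The slopes are uniformly bounded, so for large $n$ it is also the only active piece at $x^t$. Hence $\nabla f_i(x^t)=h_i^t$, and the sequences above form the run of EF21.

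At $x=\ell$, piece $t$ is at most $-\phi'(\xi_t)\le-\varepsilon$. So $\ell$ minimizes every $f_i$, and $f^*=-\varepsilon$. Piece $0$ is nonnegative on the ray $\{-\xi\ell:\xi\ge0\}$, and the convex hull of the iterates approaches this ray uniformly. For large $n$, we therefore have $f\ge-\varepsilon/2$ on that hull. ∎

## E Bounds in the Hölder-Smooth Setting

Fix $\rho>0$ and put $\bar L=L\rho^{\nu-1}$, so that $Ls^\nu\le\bar L\max\{s,\rho\}$ for all $s\ge0$. This implies

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\bar L(\|y-x\|^2+\rho^2). \tag{14}$$

Let $S_t=\mathbb E\|x^{t+1}-x^t\|^2$ and $U_t=\frac1n\sum_i\mathbb E\|v_i^t-\nabla f_i(x^t)\|^2$. Then $U_0=0$, and (2) with Young's inequality gives

$$U_{t+1}\le(1-\delta/2)U_t+\frac{2\bar L^2}{\delta}(S_t+\rho^2). \tag{15}$$

**Proof of Theorem 4(a).** Take $\rho=D/\sqrt T$, $\gamma=\delta^2/(96\bar L)$ and $g=\nabla f(x^*)$.

The function $\varphi(x)=f(x)-f^*-\langle g,x-x^*\rangle$ is nonnegative on $\mathbb R^d$, and it is at most $f-f^*$ on $\mathcal X$. Applying (14) to $\varphi$ with $y=x-\nabla\varphi(x)/(2\bar L)$ gives

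$$\|\nabla f(x)-g\|^2\le4\bar L\big(f(x)-f^*+\bar L\rho^2\big)\qquad\text{for }x\in\mathcal X.$$

Hence $W_t\le2U_t+8\bar LF_t+8\bar L^2\rho^2$. Also $W_0\le\bar L^2D^2$. Summing (15), we obtain

$$\sum_{t=0}^TW_t\le8\bar L\sum_{t=1}^TF_t+\frac{\bar L^2}{\delta^2}\Big(8\sum_{t<T}S_t+17D^2\Big).$$

Lemma C.1 and Young's inequality give

$$\sum_{t=1}^TF_t\le\frac{D^2}{\gamma}+\frac32\gamma\kappa^2\sum_{t=0}^TW_t-\frac1{4\gamma}\sum_{t<T}S_t.$$

Since $\frac32\gamma\kappa^2\le1/(16\bar L)$, the total coefficient of $\sum S_t$ is negative, and $\frac12\sum_{t=1}^TF_t\le98\bar LD^2/\delta^2$. Substituting $\bar L$ and applying Jensen's inequality proves the claim. ∎

**Proof of Theorem 4(b).** Take $\rho=D/T$ and $\gamma=\delta/(4\bar L)$. For $\lambda\in[0,1]$, let $z=(1-\lambda)x^t+\lambda x^*$. Combine (14), convexity, (4) and

$$\langle\nabla f(x^t)-v^t,x^{t+1}-z\rangle\le\frac\gamma2\|\nabla f(x^t)-v^t\|^2+\frac1{2\gamma}\|x^{t+1}-z\|^2.$$

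This yields

$$F_{t+1}\le(1-\lambda)F_t+\frac{\lambda^2D^2-S_t}{2\gamma}+\frac\gamma2U_t+\bar L(S_t+\rho^2).$$

Add $2\gamma/\delta$ times (15), and use $\bar L+4\gamma\bar L^2/\delta^2\le1/(2\gamma)$. The quantity $\theta_t=\frac{2\gamma}{D^2}\big(F_t+\frac{2\gamma}{\delta}U_t\big)$ then satisfies

$$\theta_{t+1}\le(1-\lambda)\theta_t+\lambda^2+T^{-2}\qquad\text{for }\lambda\le\delta/4.$$

At $t=0$ we may take $\lambda=1$ because $U_0=0$. Thus $\theta_1\le2$. For $1\le t<T$, take $k=t+8/\delta\le9T$ and $\lambda=2/k$. Then

$$k(k-1)\theta_{t+1}\le(k-1)(k-2)\theta_t+85.$$

Telescoping gives $T^2\theta_T\le128/\delta^2+85T\le213T$. Hence $F_T\le426\bar LD^2/(\delta T)$, which is the stated bound. ∎

**Proof of Theorem 4(c).** Normalize $\|a\|=1$, and put $c=\mathcal C(a)$ and $\hat c=c/\|c\|$. Contractivity gives $\langle a,c\rangle>\|c\|^2/2$. Let $e$ be the unit vector along $c-\langle c,a\rangle a$. Set

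$$R=D/2,\qquad\zeta=\min\{\langle a,\hat c\rangle,\ \langle c,e\rangle/2\}\in(0,1],\qquad G=\zeta L(R/T)^\nu.$$

We use $x^0=0$ and $\mathcal X=\{x:\|x\|\le R,\ \langle c,x\rangle\ge0\}$.

*Small stepsizes.* If $\gamma G\|c\|/2<R/T$, take $f(x)=-G\langle c,x\rangle/4$. The estimator is exact, and $\|x^t\|\le R/2$ for $t\le T$. The error on the convex hull is at least $G\|c\|R/8\ge G\zeta R/4$.

*Large stepsizes.* Otherwise, $\lambda:=\min\{\gamma G\|c\|/2,R\}\ge R/T$. Define $\phi$ by $\phi(0)=0$ and $\phi'(s)=\min\{1,\max\{s,0\}/(\zeta\lambda)\}$, and take

$$f(x)=G\big(\phi(\langle a,x\rangle)-\langle c,x\rangle/2\big).$$

Its gradient has Hölder constant at most $G/(\zeta\lambda)^\nu\le L$. Starting from $v^0=-Gc/2$, the method produces

$$x^1=\lambda\hat c,\qquad v^1=v^0+\mathcal C(Ga)=Gc/2,\qquad x^2=0,\qquad v^2=v^1+\mathcal C(-Gc)=v^0.$$

The run therefore has period two. Since $\phi(s)\ge s-\zeta\lambda/2$ and $\langle a,c\rangle\ge\|c\|^2/2$, we have $f\ge-G\zeta R/2$ on the segment $[x^0,x^1]$. On the other hand, $Re\in\mathcal X$ and $f(Re)\le-G\zeta R$.

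In both cases the error is at least $G\zeta R/4$. This proves the claim with $c_{\mathcal C}=\zeta^2/16$. ∎

## F Convergence Upper Bound with Momentum

**Proof of Theorem 5.** We have $\|p_i^t\|\le M$ and $\|p_i^t-p_i^{t-1}\|\le2\beta M$. By (2), the errors $u_i^t=p_i^t-v_i^t$ satisfy

$$\|u_i^t\|_{L^2}\le q\big(\|u_i^{t-1}\|_{L^2}+2\beta M\big).$$

Hence $\|u^t\|_{L^2}\le4\beta M/\delta$. Since $\beta\le\sqrt\delta$, we also have $\mathbb E\|h^t-u^t\|^2\le25M^2/\delta$.

Put $\theta=(1-\beta)/\beta$ and $z^t=x^t-\gamma\theta p^{t-1}$. Then $z^1=x^0$, and direct substitution gives

$$z^{t+1}=z^t-\gamma(h^t-u^t),\qquad z^t=x^t+\theta(x^t-x^{t-1})-\gamma\theta u^{t-1}.$$

The second identity and convexity imply

$$\mathbb E\langle h^t,z^t-x^*\rangle\ge F_t+\theta(F_t-F_{t-1})-4\gamma M^2/\delta.$$

Let $Z_t=\|z^t-x^*\|_{L^2}$ and $\bar Z=\max_{1\le t\le T+1}Z_t$. Expand the square in the first identity, and use $\gamma^2M^2/\delta=R^2/T$ and $\gamma\beta M/\delta=R/T$. This gives

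$$Z_{t+1}^2\le Z_t^2-2\gamma\big(F_t+\theta(F_t-F_{t-1})\big)+\frac{33R^2+8R\bar Z}{T}.$$

Since $F_0\le MR$ and $\gamma\theta\le R/M$, summation yields

$$Z_{k+1}^2+2\gamma\sum_{t=1}^kF_t\le36R^2+8R\bar Z\qquad\text{for all }k\le T.$$

It follows that $\bar Z\le12R$, and then $2\gamma\sum_{t=1}^TF_t\le132R^2$. By Jensen's inequality,

$$\mathbb Ef(\bar x^T)-f^*\le\frac{66R^2}{\gamma T}=\frac{66MR}{\sqrt{\delta T}}.\qquad∎$$
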